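# Near-Optimal Convergence of Federated Learning with Timely Update Dissemination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning (FL) with timely update dissemination, a device may download a fresh global model during local training. For strongly convex losses, Jia et al. state a bound on the squared gradient norm that decays no faster than $T^{-1/2}$ in the number $T$ of uploads. The bound is quadratic in the staleness $\tau$ and shows no gain from the extra download. We determine, up to logarithmic factors, the optimal number of uploads in this protocol, as a function of the staleness, the local work, the noise, the heterogeneity, and the dependence of the arrival order on the devices. Our method makes one request per local training and reaches a $\tilde O(1/T)$ rate. It needs neither bounded gradients nor convex local losses. The matching lower bound covers all randomized methods, even with a download before every local step. One request can beat every method without requests by a factor $\tilde\Omega(\tau)$, and by a factor $\tilde\Omega(\sqrt\tau)$ even when the arrival order is adversarial.

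## 1 Introduction

Asynchronous FL lets the server use an upload without waiting for slower devices. This creates two difficulties. Each upload is computed from an old model, and the devices that report first need not be representative of the population.

Jia et al. [1], extending [2], address the first difficulty with spare downlink bandwidth. In their method, FedASMU, a device requests the current global model once during its $K$ local steps. Their Theorem 1 assumes smooth and strongly convex local losses, bounded stochastic gradients, and a bound $\mathcal V^2$ on the mean squared deviation of a stochastic gradient from the global gradient. For $T=K^6$, it bounds the squared gradient norm by a sum that includes a term of order $\tau^2K^2/\sqrt T$. The request enters the analysis only as an extra error.

We ask what the best possible guarantee in this protocol is. Let $\kappa$ be the condition number, $\sigma^2$ the gradient variance, and $\zeta$ the gradient dissimilarity. For the target $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$, put

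$$Z=\frac{\zeta^2}{\varepsilon},\qquad N=\frac{\sigma^2}{K\varepsilon},\qquad \mathcal B=\tau+\frac{\tau\sqrt\kappa}{K}+Z+N .$$

Let $\omega\in[1,\tau]$ be the window within which uploads may be reordered according to the identity of the devices. Our contributions are the following.

- We give a method with one request per local training that needs $\tilde O(\mathcal C)$ uploads, where
$$\mathcal C=\mathcal B+\omega\min\{Z,\sqrt\kappa\}+\min\{\tau N,\ \kappa^{1/4}\sqrt{\tau N}\}.\tag{1}$$
- We prove that every randomized method needs $T+\tau=\Omega(\mathcal C)$, however often it downloads.
- We show that the optimal complexity without requests is, up to logarithms,
$$\mathcal C_0=\mathcal B+\tau\min\{Z+N,\sqrt\kappa\}.\tag{2}$$
Thus (1) improves polynomially on every possible analysis of a method that downloads only when it is triggered.

Section 2 reviews related work, and Section 3 gives the system model. Section 4 presents the method and the theorems. Section 5 treats synchronous rounds, and Section 6 concludes. The proofs are in the Appendix.

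## 2 Related Work

Under system heterogeneity, the mixing rule of FedASMU goes back to FedAsync [3]. For delayed SGD, the staleness multiplies only the optimization term of the complexity [4, 5]. The analysis in [6] also covers randomly sampled heterogeneous devices. Asynchronous mini-batching [7, 8] transfers accelerated methods to the delayed setting, and acceleration under a fixed delay is studied in [9]. In our notation, mini-batching combined with recursive regularization [19, 20] gives $\tilde O(\tau\sqrt\kappa+Z+N)$. This is the natural benchmark, and it already improves on the rate in [1].

For a fixed set of heterogeneous workers, AREA [10] has an $O(1/T)$ rate on strongly convex losses. Ringleader ASGD [11] attains the optimal non-convex time complexity, up to its smoothness constant. Tyurin [12] shows that similarity does not help in that model at small target errors. Data-dependent delays are studied in [13].

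Under statistical heterogeneity with synchronous rounds, Woodworth, Patel and Srebro [14] analyze Local SGD under the dissimilarity bound used here. Their heterogeneity term corresponds to $\sqrt{\kappa Z}$ rounds. For identical convex losses, Woodworth et al. [15] show that the better of mini-batch and single-machine acceleration is optimal up to logarithms. The term $\tau\min\{N,\sqrt\kappa\}$ in (2) is the analogue of their result. Dissimilarity bounded only at the optimum is treated in [16].

Our proofs use several known tools:

- The method combines Nesterov acceleration [24], accelerated proximal extragradient steps [17], and recursive regularization [19, 20]. Correcting a surrogate proximal step by a true gradient appears in [18], under Hessian similarity.
- The lower bounds use randomly rotated chains [21], stochastic hiding of the next link [15, 22], and alternating ownership of links [23].

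The bounds above leave two questions open.

1. **Staleness varies within one upload.** With requests, late local steps see fresher models than early ones. Lower bounds for a fixed delay or for intermittent communication do not apply.
2. **Fresh feedback is biased.** If the arrival order depends on the devices, an unbiased batch takes order $\omega$ uploads. Accelerated mini-batching then costs $\omega\sqrt\kappa$, however fresh the models are.

We answer the first with a bound on how fast information can travel through overlapping jobs. We answer the second by running biased and unbiased feedback on two time scales.

## 3 System Model and Motivation

| Notation | Definition |
|---|---|
| $F$; $F_i$; $p_i$ | Global loss; loss of Device $i$; its share of the data |
| $L$; $\mu$; $\kappa=L/\mu$ | Smoothness; strong convexity; condition number |
| $\sigma$; $\zeta$; $B$ | Noise level; dissimilarity; initial distance |
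| $T$; $K$ | Number of uploads; local steps per job |
| $\tau$; $h=\tau/K$ | Staleness bound; staleness per local step |
| $\omega$ | Reordering window, an integer in $[1,\tau]$ |
| $b$; $\ell=\lceil bh\rceil$ | Steps after the request; staleness of the request |
| $S=\sigma^2/\varepsilon=KN$ | Noise level measured in samples |

### 3.1 System Model

The goal is to minimize $F=\sum_i p_iF_i$ over $\mathbb R^d$. A *job* is one activation of a device. It consists of $K$ local steps, each of which may evaluate one stochastic gradient, followed by one upload. Job $j$ runs on Device $i_j$, and $i_1,i_2,\dots$ are independent with law $(p_i)$. *Version* $o$ is the state of the server after $o$ uploads. Versions $o\le0$ are the initial state.

A *timetable* specifies the index $\pi(j)$ of the upload made by Job $j$, and the version available to each local step. It does not depend on the method or on the gradient samples. We condition on any independent randomness in it, and require two properties.

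**(S) Staleness.** For $1\le b\le K$, the job that makes Upload $t$ can obtain, before its last $b$ steps, a version between $t-\lceil b\tau/K\rceil$ and $t-1$. The case $b=K$ is its initial download.

**(O) Order.** We have $|\pi(j)-j|<\omega$ for all $j$. The timetable of the first $o$ uploads is determined by $i_1,\dots,i_{o+\omega-1}$.

For $b=K$, (S) is the staleness bound of [1], with no job discarded. For $b<K$ it is an additional condition, which says that staleness accrues in proportion to local work. Without some such condition, all intervening uploads could occur during the last step, and a request would return nothing new.

Condition (O) always holds with $\omega=\tau$, even if speeds are correlated adversarially with the local losses. To see this, number the jobs in trigger order. At most $\tau$ jobs run at once, so a job triggered at Version $o$ has both its number and its upload index in $[o+1,o+\tau]$. Only the first $o+\tau-1$ jobs can be triggered before Upload $o$. At the other extreme, if the timing is independent of the devices, numbering the jobs in upload order gives $\omega=1$.

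### 3.2 Motivation

The class of weights allowed in [1, Theorem 1] is too large for convergence on heterogeneous data. That theorem and its proof restrict the server weights only by $\alpha_{\min}\le\alpha^i_t\le1$.

**Example.** Take two equally likely devices with $F_\pm(w)=(w\mp1)^2/2$, exact gradients, and $\tau=1$. As in [1], use $T=K^6$ and the step size $\eta=K^{-3}$, with $K\ge2$. Let the weights be $\alpha^+=2/3$ and $\alpha^-=1/3$, and let $w_0=1/3$.

An upload from Device $s=\pm1$ gives $w_{t+1}=w_t+\alpha^sc\,(s-w_t)$, where $c=1-(1-\eta)^K$. Hence
$$\mathbb Ew_{t+1}=\mathbb Ew_t+\tfrac c2\left(\tfrac13-\mathbb Ew_t\right)=\tfrac13 .$$
The $l$-th local iterate has mean $(1-\eta)^l/3\ge1/4$. Since $\nabla F(w)=w$, every iterate has $\mathbb E|\nabla F|^2\ge1/16$. All iterates lie in $[-1,1]$, where the assumptions of [1] hold with absolute constants. The stated bound, however, is $O(1/K)$.

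We therefore keep the protocol of [1] and replace its update rules.

## 4 Asynchronous Federated Learning with One Request

### 4.1 Overall Method

The server keeps one task posted at a time. Each job proceeds as follows.

- **Step 1.** The server triggers a random device.
- **Step 2.** Before its last $b$ local steps, the device requests the current task.
- **Step 3.** The device spends these $b$ steps on the task. Earlier steps are not used.
- **Step 4.** The device uploads the result. The server ignores results that the task does not need.

A task posted at Version $o$ is seen by every upload $t\ge o+\ell$ made while it remains posted. There are three kinds of task.

- $\mathrm{Pool}(x,M)$ averages the $Mb$ gradients at $x$ from Uploads $o+\ell,\dots,o+\ell+M-1$. It lasts $\ell+M$ uploads.
- $\mathrm{Relay}$ posts the state of a sequential routine. The job that makes Upload $o+\ell$ advances the routine by up to $b$ gradient steps on its own data. It lasts $\ell$ uploads.
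- $\mathrm{Sample}(x,M)$ averages the $Mb$ gradients at $x$ from the $M$ consecutively *numbered* jobs that start with Job $o+\ell+\omega-1$. It lasts $\ell+2\omega+M$ uploads. By (O), these jobs see the task and report in time.

Pool and Relay are fast but may be biased. Sample is slow but unbiased. Every message contains $O(1)$ vectors.

### 4.2 Model Update on the Server

A *regularized loss* is a function $f(w)=F(w)+\frac a2\|w\|^2+(\text{affine})$, where $a\ge0$ and the added terms are known. Its strong convexity parameter is $\lambda=\mu+a$, and its condition number $(L+a)/\lambda$ is at most $\kappa$. An estimate of $\nabla F$ gives an estimate of $\nabla f$ with the same error. Put
$$\Lambda=\log\big(32\kappa(1+\mu^2B^2/\varepsilon)\big).$$

**Algorithm 1: $\mathrm{Acc}_\rho(f,u)$.** Set $y=z=u$. Repeat the following $\lceil4\Lambda/\rho\rceil$ times, and return $y$.

1. Set $x=(y+\rho z)/(1+\rho)$, and obtain an estimate $g$ of $\nabla f(x)$.
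2. Set $y\leftarrow x-2\rho^2g/\lambda$ and $z\leftarrow(1-\rho)z+\rho(x-g/\lambda)$.

**Algorithm 2: $\mathrm{Reg}(f,u,\mathcal A)$.** Set $f_0=f$, $u_0=u$ and $J=\lceil\log_2\kappa\rceil$. For $j=0,\dots,J$, set
$$u_{j+1}=\mathcal A(f_j,u_j),\qquad f_{j+1}=f_j+2^{j-1}\lambda\|\cdot-u_{j+1}\|^2 .$$
Return $u_{J+1}$.

**Algorithm 3: $\mathrm{Cor}(f,u)$**, with parameters $P\ge2$ and $Q\ge2(P+\sqrt\kappa)$. Set $\rho=1/P$, $\gamma=\rho^2/((1-\rho^2)\lambda)$ and $y=z=u$. Repeat the following $\lceil2\Lambda P\rceil$ times, and return $y$.

1. Set $x=(y+\rho z)/(1+\rho)$.
2. Using Pool or Relay, compute $w=\mathrm{Reg}\big(f+\frac1{2\gamma}\|\cdot-x\|^2,\ x,\ \mathrm{Acc}_{P/Q}\big)$.
3. Using Sample, obtain an estimate $g$ of $\nabla f(w)$.
4. Set $y\leftarrow w$ and $z\leftarrow(1-\rho)z+\rho(w-g/\lambda)$.

In Algorithm 3, the biased gradients serve to find the point $w$. The gradient used to update $z$ is unbiased.

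### 4.3 Request Time and Work on Devices

Let $\varepsilon'=\varepsilon/(4\cdot10^6\Lambda^4)$, $Z'=\zeta^2/\varepsilon'$, $S'=\sigma^2/\varepsilon'$ and $P=2+Z'$. The output is $\hat w=\mathrm{Reg}(F,w_0,\mathcal A)$, in one of three modes.

- **Direct mode.** $\mathcal A=\mathrm{Acc}_{1/(2\sqrt\kappa)}$, using Sample with $M=1+\lfloor(Z'+S'/b)/\sqrt\kappa\rfloor$. This is accelerated mini-batching.
- **Pool mode.** $\mathcal A=\mathrm{Cor}$ with $Q=2(P+\sqrt\kappa)$, using Pool with $M=1+\lfloor S'/(bQ)\rfloor$.
- **Relay mode.** $\mathcal A=\mathrm{Cor}$ with $Q=2(P+\sqrt\kappa+S')$, using Relay.

In the last two modes, Sample uses $M=1+\lfloor S'/(bP)\rfloor$.

Let $b^*$ be $\lceil (S/(h\sqrt\kappa))^{1/2}\rceil$, clipped to $[1,K]$. The mode and the request time are chosen by the first rule that applies.

1. If $Z\ge\sqrt\kappa$, use direct mode with $b=b^*$.
2. If $h\ge1$ or $hS\ge\sqrt\kappa$, use pool mode with $b=b^*$.
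3. Otherwise, use relay mode with $b=\lfloor1/h\rfloor$.

### 4.4 Convergence Analysis

**Assumption 1** (Global loss). $F$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $\|w_0-w^*\|\le B$.

**Assumption 2** (Local sampling). Each $F_i$ is differentiable. A local step at any point $w$ uses a fresh sample and returns a vector with mean $\nabla F_i(w)$ and variance at most $\sigma^2$.

**Assumption 3** (Dissimilarity). $\|\nabla F_i(w)-\nabla F(w)\|\le\zeta$ for all $i$ and $w$.

Assumptions 1, 2, 3 and 5 of [1], read at all points, imply these with $\sigma=\zeta=\mathcal V$. The bounded-gradient assumption of [1] is not needed.

**Theorem 1.** *Under Assumptions 1–3, for every timetable that satisfies (S) and (O), the method returns $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$ after $O(\Lambda^8\mathcal C)$ uploads.*

In the lower bounds, a *method* may be randomized, may send messages of any size, and may download before every local step. Its query points are arbitrary measurable functions of the available information. It *succeeds in $T$ uploads* if its output at Version $T$ satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$ for every dimension, population, instance and timetable that satisfy the assumptions.

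**Theorem 2.** *There is an absolute constant $c>0$ such that, if $\mu^2B^2\ge256\varepsilon$, every method that succeeds in $T$ uploads has $T+\tau\ge c\,\mathcal C$. This holds even if every $F_i$ must be $L$-smooth. If every $F_i$ must also be $\mu$-strongly convex, it holds with the term $\omega\min\{Z,\sqrt\kappa\}$ omitted from $\mathcal C$.*

The added $\tau$ accounts for the work done before the first upload. For $\omega=O(1)$ the omitted term is $O(Z)$. In that case Theorem 1 is also optimal, up to logarithms, for the strongly convex local losses of [1].

**Theorem 3.** *Suppose that jobs use only their initial download. Then $O(\Lambda^8\mathcal C_0)$ uploads suffice, and (S) is needed only for $b=K$. If $\mu^2B^2\ge256\varepsilon$, every such method that succeeds in $T$ uploads has $T+\tau\ge c\,\mathcal C_0/\log(2\tau)$, even for $\omega=1$.*

In the parameters of [1], where $\sigma=\zeta=\mathcal V$, we have $\kappa^{1/4}\sqrt{\tau N}\le Z+h\sqrt\kappa$. Theorem 1 then gives
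$$T=\tilde O\Big(\tau+\frac{\tau\sqrt\kappa}{K}+\frac{\mathcal V^2}{\varepsilon}+\omega\min\Big\{\frac{\mathcal V^2}{\varepsilon},\sqrt\kappa\Big\}\Big).$$

The following regimes show the gain from one request. Logarithms are omitted.

| Regime | Best method without requests | Direct mode, best $b$ | Theorem 1 |
|---|---|---|---|
| $\omega=1$, $\sigma=0$, $Z=\tau$, $K=\sqrt\kappa=\tau^2$ | $\tau^2$ | $\tau^2$ | $\tau$ |
| $\omega=\tau$, $Z=\sqrt\tau$, $K=\sqrt\kappa=N=\tau$ | $\tau^2$ | $\tau^2$ | $\tau^{3/2}$ |

In the second regime, the lower bound $\tau^2$ holds already for identical, strongly convex local losses.

## 5 Synchronous Federated Learning with One Request

In the synchronous protocol of [1], the server triggers $m'$ devices per round and processes their uploads as they arrive. With independent device draws, (O) holds with $\omega=m'$. It holds with $\omega=1$ if the timing is independent of the devices.

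**Corollary 1.** *Suppose that the uploads of each round are spread out so that (S) holds with $\tau=m'$. Under Assumptions 1–3, accuracy $\varepsilon$ is reached in*
$$\tilde O\Big(1+\frac{\sqrt\kappa}{K}+\frac{Z+N}{m'}+\frac{\omega}{m'}\min\{Z,\sqrt\kappa\}+\min\Big\{N,\ \kappa^{1/4}\sqrt{N/m'}\Big\}\Big)$$
*rounds. If $\mu^2B^2\ge256\varepsilon$, synchronous methods without requests need $\tilde\Omega(\min\{Z+N,\sqrt\kappa\})$ rounds.*

*Proof.* For the first claim, divide the bound of Theorem 1 by $m'$. For the second, a synchronous round can be simulated by $2m'$ uploads when $\tau=m'$ and $\omega=1$: post the task, and keep the last $m'$ uploads. Now apply Theorem 3. ∎

## 6 Conclusion

We have determined the complexity of FL with timely update dissemination, up to logarithms. In the worst case, one request is as good as unlimited downloads, and the work done before it can be discarded. The guarantee is for new update rules that use the problem constants, not for FedASMU itself. Optimality of the reordering term is claimed only when the local losses may be non-convex. Upload times that react to the gradient samples are outside the model.

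## A Appendix

### A.1 Convergence Analysis

Call $g$ a *$(\beta,v)$-estimate* of $\nabla f(x)$ if, conditionally on the past,
$$\|\mathbb Eg-\nabla f(x)\|\le\beta,\qquad \mathbb E\|g-\nabla f(x)\|^2\le\beta^2+v .$$
Every task starts at a deterministic version $o$. The past at that version consists of $i_1,\dots,i_{o+\omega-1}$ and the samples of the first $o$ uploads. By (O), it determines the state of the server. Within a Relay task, we also condition on the draws that determine Upload $o+\ell$ and on the earlier samples of its job.

Given all device draws, each new gradient has mean within $\zeta$ of the global gradient and variance at most $\sigma^2$. Hence Pool gives $(\zeta,\sigma^2/(Mb))$-estimates, and Relay gives $(\zeta,\sigma^2)$-estimates. Sample uses a fixed set of jobs with numbers at least $o+\omega$, whose devices are independent of the past. It gives $(0,(\zeta^2+\sigma^2/b)/M)$-estimates.

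Put $\theta^2=2\kappa e^{-2\Lambda}$. The choice of $\Lambda$ gives
$$\theta\le1/22,\qquad 72\theta^2\mu^2B^2\le\varepsilon/2,\qquad J+1\le2\Lambda .$$
Let $f$ be a regularized loss with minimizer $u^*$. A routine has *error $e$* on $f$ if, from every starting point $u$ and conditionally on the past, its output $\hat u$ satisfies
$$\lambda^2\,\mathbb E\|\hat u-u^*\|^2\le\theta^2\lambda^2\|u-u^*\|^2+e^2 .$$
We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and
$$\Psi(y,z)=f(y)-f(u^*)+\tfrac\lambda2\|z-u^*\|^2 .$$
Smoothness and strong convexity give
$$\Psi(u,u)\le\kappa\lambda\|u-u^*\|^2,\qquad \max\{\|y-u^*\|^2,\|z-u^*\|^2\}\le2\Psi(y,z)/\lambda.\tag{3}$$

**Lemma 1.** *Let $0<\rho<1$ and $x=(y+\rho z)/(1+\rho)$. For any $w$ and $g$, put $G=\nabla f(w)$, $\bar z=(1-\rho)z+\rho w$ and $z^+=\bar z-\rho g/\lambda$. Then*
$$\Psi(w,z^+)\le(1-\rho)\Psi(y,z)+(1-\rho^2)\langle G,w-x\rangle+\frac{\rho^2}{2\lambda}\|g\|^2-\rho\langle g-G,\bar z-u^*\rangle .$$

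*Proof.* Expanding the square and using convexity of the squared norm,
$$\tfrac\lambda2\|z^+-u^*\|^2\le\tfrac{(1-\rho)\lambda}2\|z-u^*\|^2+\tfrac{\rho\lambda}2\|w-u^*\|^2-\rho\langle g,\bar z-u^*\rangle+\tfrac{\rho^2}{2\lambda}\|g\|^2 .$$
By strong convexity of $f$,
$$f(w)-f(u^*)\le(1-\rho)\big[f(y)-f(u^*)+\langle G,w-y\rangle\big]+\rho\big[\langle G,w-u^*\rangle-\tfrac\lambda2\|w-u^*\|^2\big].$$
Add the two inequalities, and use $(1-\rho)(w-y)+\rho(w-\bar z)=(1-\rho^2)(w-x)$. ∎

**Lemma 2.** *If $f$ has condition number at most $1/(4\rho^2)$, then $\mathrm{Acc}_\rho$ with $(\beta,v)$-estimates has error $e$ with $e^2=6\beta^2+4\rho v$.*

*Proof.* Note that $\rho\le1/2$. Let $\eta=2\rho^2/\lambda$ and $G=\nabla f(x)$. The function $f$ is $1/(2\eta)$-smooth, so
$$f(x-\eta g)\le f(x)-\eta\langle G,g\rangle+\tfrac\eta4\|g\|^2 .$$
Apply Lemma 1 with $w=x$, and use $-\eta\langle G,g\rangle+\frac\eta2\|g\|^2\le\frac\eta2\|g-G\|^2$. The new value of $\Psi$ satisfies
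$$\Psi^+\le(1-\rho)\Psi+\frac{\rho^2}\lambda\|g-G\|^2-\rho\langle g-G,\bar z-u^*\rangle .$$
The point $\bar z$ is a convex combination of $y$ and $z$. By (3), the conditional expectation of the last term is at most
$$\rho\beta\sqrt{2\Psi/\lambda}\le\rho\Psi/2+\rho\beta^2/\lambda .$$
Thus $\mathbb E\Psi^+\le(1-\rho/2)\Psi+\frac\rho\lambda(\frac32\beta^2+\rho v)$. Iterate $\lceil4\Lambda/\rho\rceil$ times and apply (3). ∎

The next lemma is a form of recursive regularization [19, 20].

**Lemma 3.** *Suppose that $\mathcal A$ has error $e$ on every regularized loss whose condition number is at most that of $f$. Then $\hat u=\mathrm{Reg}(f,u,\mathcal A)$ satisfies*
$$\|\nabla f(\hat u)\|_{L^2}\le6\theta\lambda\|u-u^*\|+12\Lambda e .$$

*Proof.* The function $f_j$ has strong convexity parameter $\lambda_j=2^j\lambda$. Let $u_j^*$ be its minimizer, and put $a_j=\lambda_j\|u_{j+1}-u_j^*\|_{L^2}$.

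For $j\ge1$, the inequalities $f_j(u_j^*)\le f_j(u_{j-1}^*)$ and $f_{j-1}(u_j^*)\ge f_{j-1}(u_{j-1}^*)$ give
$$\|u_j-u_j^*\|\le\|u_j-u_{j-1}^*\|.\tag{4}$$
Hence $a_0\le\theta\lambda\|u-u^*\|+e$ and $a_j\le2\theta a_{j-1}+e$. Summing gives
$$\sum_{j=0}^Ja_j\le2\theta\lambda\|u-u^*\|+2(J+1)e .$$

By the definition of $f_J$,
$$\nabla f(u_{J+1})=\nabla f_J(u_{J+1})-\sum_{j=1}^J\lambda_{j-1}(u_{J+1}-u_j).$$
Since $f_J$ is $2\lambda_J$-smooth, the first term has $L^2$ norm at most $2a_J$. By telescoping and (4), the sum has $L^2$ norm at most
$$\sum_{j=1}^J\lambda_j\|u_{j+1}-u_j\|_{L^2}\le\sum_{j=1}^J(a_j+2a_{j-1}).$$
The total is at most $3\sum_{j=0}^Ja_j$. ∎

**Lemma 4.** *Suppose that Algorithm 3 uses $(\zeta,v_1)$-estimates in Line 2 and $(0,v_2)$-estimates in Line 3. Then it has error $e$ on every regularized loss, where*
$$e^2=576\Lambda^2\Big(\frac{6\zeta^2}P+\frac{4v_1}Q\Big)+\frac{v_2}P .$$

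*Proof.* Condition on the start of an iteration. The function in Line 2 has strong convexity parameter
$$\lambda'=\lambda+1/\gamma=\lambda P^2\le\frac{4}{3\gamma}.$$
Its condition number is at most $1+\kappa/P^2\le Q^2/(4P^2)$. Let $x^*$ be its minimizer, and put $G=\nabla f(w)$, $D=(w-x)/\gamma$ and $r=G+D$. Thus $r$ is the gradient of this function at $w$. Lemmas 2 and 3 give
$$\|r\|_{L^2}\le6\theta\lambda'\|x-x^*\|+e_1,\qquad e_1^2=144\Lambda^2(6\zeta^2+4Pv_1/Q).$$

Strong convexity gives $\lambda'\|x-x^*\|\le\frac43\|D\|+\|r\|$ pointwise. Since $\theta\le1/22$, we obtain $\|r\|_{L^2}\le\frac12\|D\|_{L^2}+\frac{11}8e_1$. Therefore
$$\mathbb E\|r\|^2\le\mathbb E\|D\|^2+4e_1^2 .$$

Now apply Lemma 1. Its last term has mean zero, because $g$ is unbiased given everything computed before Line 3. Since $(1-\rho^2)\gamma=\rho^2/\lambda$ and $2\langle G,D\rangle+\|G\|^2=\|r\|^2-\|D\|^2$,
$$\mathbb E\Psi^+\le(1-\rho)\Psi+\frac{\rho^2}{2\lambda}\big(\mathbb E\|r\|^2-\mathbb E\|D\|^2+v_2\big)\le(1-\rho)\Psi+\frac{\rho^2}{2\lambda}(4e_1^2+v_2).$$
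Iterate $\lceil2\Lambda P\rceil$ times and apply (3). ∎

**Proof of Theorem 1.**

*Accuracy.* In direct mode, Lemma 2 gives $e^2\le2\varepsilon'$. In the other modes, $\zeta^2/P\le\varepsilon'$, $v_1/Q\le\varepsilon'$ and $v_2/P\le2\varepsilon'$, so Lemma 4 gives $e^2\le6000\Lambda^2\varepsilon'$. In every mode and for every $b$, Lemma 3 yields
$$\mathbb E\|\nabla F(\hat w)\|^2\le72\theta^2\mu^2B^2+288\Lambda^2e^2\le\varepsilon .$$

*Cost.* Direct mode calls Sample $O(\Lambda^2\sqrt\kappa)$ times. The other modes run $O(\Lambda^2P)$ iterations of Algorithm 3. Each iteration uses one Sample and $O(\Lambda^2Q/P)$ fast gradients. In relay mode, these fast gradients cost $O(\ell+\ell\Lambda^2Q/(Pb))$ uploads.

Since $Z'=O(\Lambda^4Z)$ and $S'=O(\Lambda^4S)$, the number of uploads is $O(\Lambda^8)$ times

$$\begin{aligned}
&(\omega+\ell)\sqrt\kappa+Z+S/b&&\text{(direct)},\\
&(\omega+\ell)(1+Z)+\ell\sqrt\kappa+S/b&&\text{(pool)},\\
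&(\omega+\ell)(1+Z)+(\ell/b)(\sqrt\kappa+S)&&\text{(relay)}.
\end{aligned}\tag{5}$$

Let $X=\min\{hS,(hS\sqrt\kappa)^{1/2}\}$. Since $hS=\tau N$, this is the last term of (1). Also $(hS\sqrt\kappa)^{1/2}\le X+\sqrt\kappa$. For $b=b^*$,
$$\ell\sqrt\kappa+S/b\le(1+h)\sqrt\kappa+N+2(hS\sqrt\kappa)^{1/2}=O(\sqrt\kappa+h\sqrt\kappa+N+X).$$

We check the three rules of Section 4.3.

1. Here $\sqrt\kappa\le Z$, so the direct cost is $O(\mathcal C)$.
2. Here $Z<\sqrt\kappa\le h\sqrt\kappa+X$ and $\ell(1+Z)\le2\ell\sqrt\kappa$, so the pool cost is $O(\mathcal C)$.
3. Here $Z<\sqrt\kappa$, $\ell=1$, $1/b\le2h$ and $X=hS$, so the relay cost is $O(\mathcal C)$. ∎

### A.2 Hard Instances

Take $w_0=0$. Let $n\ge2$ be even with $n\le c_0\sqrt\kappa$, where $c_0$ is a small absolute constant. Put
$$a=8\sqrt{n\varepsilon},\qquad\delta=\frac a{16\mu n^2},\qquad A=a\sqrt n .$$

**The chain.** Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=a\min\{1,(s/\delta-4)_+\}$. For $z\in\mathbb R^n$, let
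$$\chi(z)=-az_1+\sum_{j=1}^{n-1}\varphi(z_j-z_{j+1}).$$
This function is convex, $A$-Lipschitz and $(4a/\delta)$-smooth, and $\chi(0)=0$.

Let $z^*$ minimize $\chi(z)+\frac\mu2\|z\|^2$. Put $y_0=a$, $y_n=0$, and $y_j=\varphi'(z^*_j-z^*_{j+1})$ for $0<j<n$. Then $\mu z_j^*=y_{j-1}-y_j$.

If $z_j^*<z_{j+1}^*$, then $y_j=0$ and $z_j^*\ge0\ge z_{j+1}^*$, a contradiction. Also $\mu z_n^*=y_{n-1}\ge0$. So $z^*$ is nonincreasing and nonnegative, with sum $a/\mu$. It follows that $y_j<a$ for $j\ge1$, and hence $z_j^*-z_{j+1}^*\le5\delta$. Every coordinate is therefore within $5n\delta$ of the mean:
$$\frac{11a}{16\mu n}\le z_j^*\le\frac{2a}{\mu n}.\tag{6}$$

**The global loss.** We add a barrier so that very large queries reveal nothing. Fix a convex $C^\infty$ function $\psi$ with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. For a large number $W$, put
$$R(x)=2\sqrt{A^2\|x\|^2+W^2}-4W,\qquad\Gamma(t,x)=t+W\psi\Big(\frac{R(x)-t}W\Big).$$
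For $|t|\le A\|x\|$, we have $\Gamma(t,x)=t$ if $A\|x\|\le W/2$, and $\Gamma(t,x)=R(x)$ if $A\|x\|\ge5W$.

Let $U=(u_1,\dots,u_n)\in\mathbb R^{d\times n}$ have orthonormal columns. With $z=U^\top x$, define
$$F(x)=\Gamma(\chi(z),x)+\tfrac\mu2\|x\|^2 .$$
The map $(t,r)\mapsto t+W\psi((r-t)/W)$ is convex and nondecreasing in both arguments, so $F$ is $\mu$-strongly convex. It is $(\mu+4a/\delta+o(1))$-smooth. Here and below, $o(1)$ refers to $W\to\infty$, uniformly in $x$, $U$ and $d$.

For large $W$, the minimizer of $F$ is $Uz^*$. By (6), $\mu^2\|Uz^*\|^2\le256\varepsilon\le\mu^2B^2$. Using (6) and $\|\nabla F(x)\|\ge\mu\|x-Uz^*\|$, we also get, for large $W$,
$$\|\nabla F(x)\|^2\ge\frac{a^2}{8n}=8\varepsilon\quad\text{if } A\|x\|>5W,\ \text{ or if }|z_k|<\delta\text{ for all }k>n/2.\tag{7}$$

**Terms that hide one link.** Write $z^{(j)}=(z_1,\dots,z_j,0,\dots,0)$. For $0\le j<n$, define
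$$\Theta_j(z)=\Big(1-\delta^{-2}\sum_{k>j}(|z_k|-\delta)_+^2\Big)_+^2,\qquad E_j(x)=\Theta_j(z)\big[\Gamma(\chi(z),x)-\Gamma(\chi(z^{(j)}),x)\big].$$

**Lemma 5.** *For large $W$, every signed sum $E=\sum_j\pm E_j$ satisfies $\|\nabla E\|\le11a$ and is $O(a/\delta)$-smooth.*

*Proof.* We have $0\le\Theta_j\le1$ and $\|\nabla\Theta_j\|\le4/\delta$, and $\Theta_j$ is $O(\delta^{-2})$-smooth. Where $\Theta_j=0$, both $E_j$ and $\nabla E_j$ vanish.

Where $\Theta_j>0$, we have $|z_k|<2\delta$ for all $k>j$. Since $\varphi$ vanishes on $(-\infty,4\delta]$, this gives $\chi(z)=\chi(z^{(j+1)})$ and
$$\Delta_j:=\chi(z)-\chi(z^{(j)})=\begin{cases}\varphi(z_j-z_{j+1})-\varphi(z_j),&j\ge1,\\-az_1,&j=0.\end{cases}$$
On this set, $|\Delta_j|\le2a\delta$, $\|\nabla\Delta_j\|\le2a$, and $\Delta_j$ is $O(a/\delta)$-smooth.

The bracket in $E_j$ equals $\Delta_jm_j$, where
$$m_j=\int_0^1\partial_t\Gamma\big(\chi(z^{(j)})+s\Delta_j,\ x\big)\,ds\in[0,1].$$
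The gradient of $m_j$, and the Lipschitz constant of that gradient, are $o(1)$. By the product rule, $\|\nabla E_j\|\le10a+o(1)$ and $E_j$ is $O(a/\delta)$-smooth.

Finally, $\nabla E_j\ne0$ requires $|z_k|<2\delta$ for all $k>j$, and also $z_j>2\delta$ if $j\ge1$. At each point this holds for at most one $j$. The two bounds therefore pass to signed sums, with a factor of two in the smoothness constant. ∎

Since $a/\delta=16\mu n^2$, we can choose $c_0$ so that $F$ and every $F+E$ are $L$-smooth. We use two instances.

**Heterogeneous instance.** Two equally weighted devices $i\in\{0,1\}$ have exact gradients and losses
$$F_i=F-\sum_j(-1)^{i+j}E_j .$$
Assumption 3 holds if $11a\le\zeta$, that is, if $n\le Z/7744$.

**Noisy instance.** Every device has loss $F$. A step returns the gradient of
$$F+(\xi/q-1)\sum_jE_j,\qquad\xi\sim\mathrm{Bernoulli}(q),\qquad q=\min\{1,7744\,n/S\}.$$
The variance is at most $121a^2(1-q)/q\le\sigma^2$.

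In both instances, a step returns the gradient of $F+\sum_jc_jE_j$, with coefficients that do not depend on $U$. Let $U^{(\nu)}$ be $U$ with its columns after the $\nu$-th set to zero.

**Lemma 6.** *Let $\nu<n$. Suppose that $A\|x\|>5W$, or that $|\langle u_k,x\rangle|<\delta$ for all $k>\nu$. Then the answer at $x$ is unchanged when $U$ is replaced by $U^{(\nu+1)}$. If $c_\nu=-1$, it is also unchanged when $U$ is replaced by $U^{(\nu)}$.*

*Proof.* In the first case, the function equals $R+\frac\mu2\|\cdot\|^2$ near $x$ for each of these matrices.

In the second case, regard it as a function of $(z,x)$ on the open set where $|z_k|<\delta$ for all $k>\nu$. On this set:

- $\chi(z)=\chi(z^{(\nu+1)})$, and $E_j=0$ for $j>\nu$.
- For $j<\nu$, the term $E_j$ depends on $z$ only through $z^{(\nu)}$. This is true of $\Theta_j$, and $\chi(z)=\chi(z^{(j+1)})$ wherever $\Theta_j>0$.
- $\Theta_\nu=1$, so $F-E_\nu=\Gamma(\chi(z^{(\nu)}),x)+\frac\mu2\|x\|^2$.

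So the function depends on $z$ only through $z^{(\nu+1)}$, and only through $z^{(\nu)}$ if $c_\nu=-1$. The functions of $x$ being compared thus agree in a neighbourhood of $x$. ∎

**Levels.** A step *precedes* the later steps of its job and every step to which its upload is available. We take the transitive closure of this relation.

The *input level* $\nu$ of a step is the largest output level among its predecessors, or $0$ if it has none. Its *output level* is $\nu+1$ if $\nu<n$ and $c_\nu\ne-1$, and is $\nu$ otherwise. The *final level* is the largest output level in the first $T$ uploads. Levels do not depend on $U$.

**Lemma 7.** *If the final level is at most $n/2$ with probability at least $1/2$, then no method succeeds in $T$ uploads.*

*Proof.* Draw $U$ uniformly at random. Condition on the coins of the method, the devices and the variables $\xi$, and suppose that the final level is at most $n/2$.

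Consider the ideal run in which a step of output level $\nu$ is answered using $U^{(\nu)}$. In this run, a query $x$ of input level $\nu$ is a function of $u_1,\dots,u_\nu$. Treat the output $\hat w$ as one more query, at the final level. Given $u_1,\dots,u_\nu$, each later column is uniform on the unit sphere of their orthogonal complement. Hence, for $k>\nu$,
$$\Pr\big(A\|x\|\le5W,\ |\langle u_k,x\rangle|\ge\delta\big)\le\frac{25W^2}{A^2\delta^2(d-n)} .$$

Take a union bound over at most $n(TK+1)$ pairs, with $d$ large. With probability at least $1/2$, every query satisfies the hypothesis of Lemma 6. On this event, the real and ideal runs agree by induction, and (7) applies to $\hat w$.

Thus $\mathbb E\|\nabla F(\hat w)\|^2\ge8\varepsilon/4>\varepsilon$ on average over $U$, and hence for some fixed $U$. ∎

### A.3 Lower Bounds

**Proof of Theorem 2.** Put $\bar T=T+\tau$. It suffices to show that each term of $\mathcal C$ is $O(\bar T)$. This is clear for the term $\tau$.

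In Parts 1–3 we use the *regular timetable*. It has $\pi(j)=j$, and Step $k$ of Upload $t$ sees Version $t-\lceil(K-k+1)h\rceil$. Give this step the starting time $\alpha=t-(K-k+1)h$. It then sees Upload $t'$ exactly when $t'\le\alpha$.

*Part 1: the terms $N$ and $Z$.* We use the standard two-point argument in dimension one. Let $\nabla F(w)=\mu w\mp g$ with $4\sqrt\varepsilon\le g\le5\sqrt\varepsilon$. Suppose that the observations under the two signs have total variation distance at most $1/2$. Then, for one sign, $|\nabla F(\hat w)|\ge g$ with probability at least $1/4$, and the method fails.

With identical devices and Gaussian noise of variance $\sigma^2$, the Kullback–Leibler divergence is at most $2TKg^2/\sigma^2$. Pinsker's inequality gives $T=\Omega(N)$.

For the term $Z$, we may assume $Z\ge400$. Choose $g$ so that $\beta=2g/\zeta\le1/2$ is rational. Take $m$ equally weighted devices with exact gradients $\mu w-\zeta s_i/2$. The signs $s_i=\pm1$ are arranged uniformly at random, subject to having mean $\beta$ or $-\beta$. As $m\to\infty$, the signs seen in $T$ uploads converge in total variation to independent signs with that mean. The divergence between the two limits is $O(T\beta^2)$, so $T=\Omega(Z)$.

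*Part 2: the term $h\sqrt\kappa$.* Use the noisy instance with the largest admissible $n$. If no $n$ is admissible, then $\kappa=O(1)$, and the terms in Parts 2 and 3 are $O(\tau+N)$.

Starting times lie in $[1-\tau,T-h]$, and they increase by at least $h$ along the precedence relation. The final level is therefore at most $\bar T/h$. Lemma 7 gives $\bar T\ge hn/2=\Omega(h\sqrt\kappa)$.

*Part 3: the last term of (1).* Use the same instance. The final level is at most the length of the longest precedence chain whose steps all have $\xi=1$.

Give a step with starting time $\alpha$ and upload index $t$ the *position* $(\alpha+t)/2$. Fix such a step and a number $s>0$. We bound the sum of $qe^{-s\Delta}$ over its successors, where $\Delta$ is the increase in position.

- Later steps of the same job contribute at most $q\sum_{k\ge1}e^{-shk/2}\le2q/(sh)$.
- Upload $t+j$ has at most $j/h$ steps that start at time $t$ or later. Each has $\Delta\ge j/2$. These steps contribute at most
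$$\frac qh\sum_{j\ge1}je^{-sj/2}=\frac q{4h\sinh^2(s/4)}\le\frac{4q}{hs^2}.$$

For $s=12(q/h+\sqrt{q/h})$, the total is less than $e^{-1}$. The second estimate also applies to a virtual root that precedes all steps and has position and upload index $1-\tau$.

Along any chain from the root, the position increases by at most $\bar T$. Hence the expected number of chains of $k$ steps, all with $\xi=1$, is at most $e^{s\bar T-k}$. If $s\bar T\le n/2$, the final level exceeds $n/2$ with probability at most $e^{-1}$. Lemma 7 and the bound $q\le7744n/S$ now give
$$\bar T\ge\frac n{2s}=\Omega\big(\min\{hS,\sqrt{hSn}\}\big)=\Omega\big(\min\{\tau N,\kappa^{1/4}\sqrt{\tau N}\}\big).$$

All local losses used so far are $L$-smooth and $\mu$-strongly convex.

*Part 4: the reordering term.* Use the heterogeneous instance with the largest even $n\le\min\{c_0\sqrt\kappa,Z/7744\}$. If there is no such $n\ge2$, the term is $O(\tau)$.

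Split the jobs into consecutive blocks of size $\omega$. Within each block, let the jobs of Device 0 upload first. Keep the versions of the regular timetable, as functions of the upload index. This timetable satisfies (S) and (O).

Device $i$ has $c_\nu=-1$ when $\nu\equiv i\pmod2$. Consecutive increases of the level along a chain therefore occur on alternating devices, in increasing order of upload. The first $T$ uploads contain at most $2\lceil T/\omega\rceil$ maximal runs of one device, and this number bounds the final level. Lemma 7 gives
$$\bar T\ge T+\omega\ge\omega n/4=\Omega\big(\omega\min\{Z,\sqrt\kappa\}\big).\qquad∎$$

**Proof of Theorem 3.** For the upper bound, take $b=K$ and $\ell=\tau$ in (5), and use the better of the direct and relay modes.

For the lower bound, Parts 1 and 2 give $\bar T=\Omega(\mathcal B)$. Use the regular timetable. Without requests, every step of Upload $t$ sees only Version $t-\tau$.

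In the heterogeneous instance, one job raises the level at most once. The final level is then at most $\lceil T/\tau\rceil$, and Lemma 7 gives $\bar T=\Omega(\tau\min\{Z,\sqrt\kappa\})$.

In the noisy instance, repeat Part 3 with
$$s=\frac{12q}{h}+\frac{2\log(2\tau)}{\tau}.$$
Later steps of the same job contribute at most $1/6$. All other successors lie in Uploads $t+j$ with $j\ge\tau$. Since $qK\le s\tau/12$, they contribute at most
$$qK\sum_{j\ge\tau}e^{-sj/2}\le\frac{s\tau}{12}\Big(1+\frac2s\Big)e^{-s\tau/2}\le\frac16 .$$
The same estimate holds for the root. The total is again less than $e^{-1}$, so
$$\bar T\ge\frac n{2s}=\Omega\Big(\min\Big\{\tau N,\frac{\tau\sqrt\kappa}{\log(2\tau)}\Big\}\Big).$$
If no $n\ge2$ is admissible for one of these instances, the corresponding term is $O(\tau)$. Combining the three bounds gives $\bar T=\Omega(\mathcal C_0/\log(2\tau))$. ∎
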